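# How Many Kernel Evaluations Does a Graph-Based Conditional Two-Sample Test Need?

Claude

*Autonomous unpublished manuscript*

### (An answer for every graph, up to logarithms, for bounded black-box kernels)

**Abstract.** The conditional two-sample test of Chatterjee, Niu and Bhattacharya sums a kernel of the responses over the edges of a graph on the covariates. For every graph $G=([n],E)$, we determine up to logarithmic factors how many evaluations of a bounded black-box kernel are needed to retain the power of such a test. The answer is a parameter $Q(G)$ defined by the densities of small subgraphs. With $Q(G)\,\mathrm{polylog}\,n$ evaluations, a randomized algorithm either computes the statistic to within $o(\sqrt{|E|})$ or raises an alarm. This holds with high probability on every data set, and alarms are rare under null hypotheses with exchangeable response pairs. Conversely, for fixed covariates and a high-dimensional Gaussian kernel, no test using $Q(G)/\mathrm{polylog}\,n$ evaluations retains the power against all alternatives, even if it chooses the evaluations adaptively. For $K$-nearest neighbor graphs in fixed dimension, $Q\asymp n+(nK)^{2/3}$, so a nearly linear number of evaluations supports up to $\sqrt n$ neighbors. In unrestricted dimension the cost can be of order $nK^{1/3}$, and is never of larger order. We count kernel evaluations only, not arithmetic operations.

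## 1. Introduction

Suppose two responses $X_u,Y_u$ are recorded at each of $n$ covariate values $Z_u$. The conditional two-sample problem concerns the hypothesis
$$\boldsymbol H_0:\ P_{X|Z}=P_{Y|Z}.$$
Chatterjee, Niu and Bhattacharya [1] measure departures from it by the expected conditional maximum mean discrepancy (ECMMD). Given a kernel $\mathsf K$, they estimate $\mathrm{ECMMD}^2$ by averaging
$$\mathsf H_{uv}=\mathsf K(X_u,X_v)+\mathsf K(Y_u,Y_v)-\mathsf K(X_u,Y_v)-\mathsf K(X_v,Y_u)$$
over the $K$-nearest neighbor ($K$-NN) graph of the covariates.

For fixed $K$ this takes $O(n)$ kernel evaluations. The null fluctuations, however, have order $(nK)^{-1/2}$. Weak signals therefore call for a large $K$, and the cost grows to order $nK$. We ask how much of that cost is necessary.

**Example 1.1** (Validation of emulators). Let $Y_u$ be the output of a simulator at $Z_u$, and let $X_u$ be an independent output of an emulator. For outputs such as trajectories, sequences or networks, a single kernel value can be expensive, and there may be no explicit feature map.

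**Example 1.2** (Calibration and goodness-of-fit). Let $Y_u$ be an observation, and let $X_u$ be an independent draw from a predictive model. Here, as in Example 1.1, the pair $(X_u,Y_u)$ is conditionally exchangeable under $\boldsymbol H_0$.

Sampling $L$ edges gives an average with error of order $L^{-1/2}$, so plain subsampling saves nothing. It also ignores the fact that $(\mathsf H_{uv})$ is a Gram matrix. We show that the value of this fact is determined by the graph.

### 1.1. Summary of Results

For a set of edges $F$, let $\kappa_F(L)$ be the largest average degree of a subgraph of $F$ with at most $L$ edges. Informally, $L$ kernel evaluations are worth $L\kappa_F(L)$ sampled edges of $F$. This leads to
$$Q(G)=\min\big\{L\ge1:\ |F|^2\le |E|\,L\,\kappa_F(L)\text{ for all nonempty }F\subseteq E\big\}.\tag{1.1}$$
For bounded kernels we prove the following.

- **$Q(G)$ evaluations suffice, up to logarithms.** An algorithm using $O(Q\eta^{-2}\log^8n)$ evaluations either finds the edge sum to within $\eta\sqrt{|E|}$ or raises an alarm, with high probability on every data set. Alarms are rare when the pairs are exchangeable (Theorem 3.2). No smoothness or spectral decay is assumed.

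- **Power is retained against every alternative.** The resulting test loses at most $1/n$ in power. For exchangeable pairs it has the correct asymptotic level whenever the original statistic is asymptotically normal and $\eta\sqrt{|E|}$ is negligible relative to its standard error. A second version has finite-sample level for exchangeable pairs. For other pairs the same cost suffices, with a constant-factor loss in the worst-case threshold (Section 4).

- **$Q(G)$ evaluations are necessary, up to logarithms.** For every graph, a test making at most $cQ/\log^5n$ adaptive evaluations fails against some alternative that the graph test detects (Theorem 5.1). This bound is conditional on the covariates. It uses high-dimensional responses, seen only through a Gaussian kernel, and alternatives that need not be smooth.

- **The cost depends on the covariate geometry** (Proposition 6.1):

| Graph | Edges | $Q(G)$ |
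|---|---|---|
| any $K$-NN graph in $\mathbb R^d$, $d$ fixed | $\asymp nK$ | $\asymp n+(nK)^{2/3}$ |
| any $K$-NN graph, in any dimension | $\asymp nK$ | $O(nK^{1/3})$ |
| $K$-regular, second eigenvalue at most $K^{2/3}$ | $nK/2$ | $\asymp nK^{1/3}$ |

Every graph in the last row is a $K$-NN graph in some dimension.

### 1.2. Related Work

Recent work following [1] treats generative estimators [2] and sequential testing [3]. The cost of kernel tests has mostly been studied for the unconditional MMD [4], which corresponds to the complete graph. Block and incomplete statistics [5] need quadratic cost to match the full test [6]. Faster tests use coresets [6], Nyström approximation [7] or random features [8], with guarantees that depend on tails, spectral decay or an explicit feature map. See also [9]. We know of no published characterization of the cost for a general graph.

Counting the Gram entries that an algorithm reads is standard in kernel learning [10, 11]. Our upper bound uses two known tools.

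- A bounded Gram matrix can be predicted from few entries [12, 13]. Proposition 3.1 proves the version we need by Gaussian iterative proportional scaling [14], with a log-determinant potential as in Christiano [15].
- Random truncation of a telescoping sum is the device of Rhee and Glynn [16].

We add a decomposition of the graph and an audit that controls the error on arbitrary data.

Wishart matrices were used as hard instances for matrix-vector queries in [17]. For entry queries we give a change-of-measure argument. One step passes from bounds for sign vectors to a quadratic-form bound, in the spirit of Bilu and Linial [18].

## 2. Graph Statistics and Their Kernel Cost

We condition on the covariates throughout. Thus $G=([n],E)$ is a fixed simple graph, with $n\ge3$ and $E\ne\emptyset$, and the pairs $(X_u,Y_u)$ are independent, with laws that may depend on $u$. Each edge $f$ has a known weight $w_f\in[1,2]$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

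**Assumption 1.** The kernel $\mathsf K$ is positive definite and $\mathsf K(x,x)\le1$. An algorithm sees the responses only by evaluating $\mathsf K$ at pairs of them.

Put $V_u=\frac12\{\mathsf K(X_u,\cdot)-\mathsf K(Y_u,\cdot)\}$ and $h_{uv}=\langle V_u,V_v\rangle=\mathsf H_{uv}/4$. Then $h$ is a *bounded Gram matrix*, meaning the Gram matrix of vectors of norm at most one. Define
$$T=\sum_{f\in E}w_fh_f,\qquad S^2=\sum_{f\in E}w_f^2h_f^2,\qquad \phi_G=\mathbf 1\{|T|>zS\}.$$
For a $K$-NN graph, give weight 2 to mutual neighbors and weight 1 to the other edges. With $z=z_{\alpha/2}$, the test $\phi_G$ is then exactly the asymptotic test of [1].

Always $S\le2\sqrt{|E|}$, and under $\boldsymbol H_0$ we have $\mathbb ET^2\le4|E|$. Hence $\sqrt{|E|}$ is the natural scale for errors.

Call a random matrix $h$ *sign-invariant* if $(\sigma_u\sigma_vh_{uv})$ has the same law as $h$ for every $\sigma\in\{\pm1\}^n$. This holds when each pair $(X_u,Y_u)$ is exchangeable.

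**Definition 2.1.** The average degree of a nonempty edge set $F'$ is $2|F'|/v(F')$, where $v(F')$ counts its endpoints. For an integer $L\ge1$, let $\kappa_F(L)$ be its maximum over nonempty $F'\subseteq F$ with $|F'|\le L$. The *kernel cost* $Q=Q(G)$ is the integer defined by (1.1).

Since $\kappa_F\ge1$, we have $Q\le|E|$. The next lemma is proved in Appendix A.

**Lemma 2.2.**

1. $\kappa_F(L)\le\sqrt{2L}$.
2. If $F'\subseteq F$ has average degree $a$, then $\kappa_F(L)\ge a\min\{1,\sqrt{L/(6|F'|)}\}$.
3. $(|E|/\sqrt2)^{2/3}\le Q\le\lceil2n^{2/3}|E|^{1/3}\rceil$.

## 3. Estimating a Graph Statistic from Few Kernel Values

We first predict unread entries from those already read.

**Proposition 3.1.** Let $P$ be a set of $e$ edges on $v$ vertices, and let $f_1,f_2,\dots$ be independent and uniform on $P$. There are predictions $\bar h^{(t)}\in[-2,2]^P$, computed from the entries at $f_1,\dots,f_{t-1}$, with $\bar h^{(1)}=0$ and the following properties.

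1. For every bounded Gram matrix $h$, every $t\ge1$ and every $x>0$, with probability at least $1-\exp(-x)$,
$$\sum_{f\in P}(h_f-\bar h_f^{(t)})^2\le \frac{e(14v+18x)}t.$$
2. Replacing each $h_{ab}$ by $\sigma_a\sigma_bh_{ab}$ replaces $\bar h^{(t)}_{ab}$ by $\sigma_a\sigma_b\bar h^{(t)}_{ab}$.

The mean squared error is of order $v/t$, so prediction is most useful on dense subgraphs. We therefore cut $G$ into dense pieces and examine each piece to a random depth.

> **Algorithm 1.** Fix $\eta\in(0,1]$. Put $\lambda=C_1\log^{3/2}n$ and $\Gamma=C_2\eta^{-2}\log^6n$, where $C_1$, then $C_2$, and also $C_3$ below are large absolute constants.
>
> **(1) Decompose.** Let $F_1=E$. While $F_j\neq\emptyset$, choose $P_j\subseteq F_j$ attaining $\kappa_{F_j}(Q)$, and put $F_{j+1}=F_j\setminus P_j$. Write $e_j=|P_j|$ and $v_j=v(P_j)$. Let $\tau_j$ be the least power of two exceeding $e_j$. The *levels* of piece $j$ are $t=2,4,\dots,\tau_j$.
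>
> **(2) Choose depths.** Put $b_j=\Gamma\sqrt{e_jv_jQ/|E|}$ and $p_{j,t}=\min\{1,b_j/t\}$. Draw independent uniform variables $U_j$ on $[0,1]$, and *visit* $(j,t)$ if $U_j\le p_{j,t}$. Let $N_j$ be the sum of $2t$ over the visited levels of piece $j$. If $\sum_jN_j>C_3\Gamma Q\log^2n$, raise an alarm and stop.
>
> **(3) Predict.** In each piece use Proposition 3.1 for $t<\tau_j$. At $t=\tau_j$, read the whole piece and put $\bar h^{(t)}=h$. At each visited level compute
> $$I_{j,t}=\sum_{f\in P_j}w_f\big(\bar h_f^{(t)}-\bar h_f^{(t/2)}\big).$$
>
> **(4) Audit.** At each visited level draw $t$ fresh uniform edges $f_i'\in P_j$ and compute
> $$\hat\rho_{j,t}=\frac{e_j}t\sum_{i\le t}w_{f_i'}\big(h_{f_i'}-\bar h^{(t)}_{f_i'}\big).$$
> Raise an alarm if $|I_{j,t}|>a_{j,t}$ or $|\hat\rho_{j,t}|>2c_{j,t}$, where
> $$a_{j,t}=\lambda\sqrt{e_jv_j/t},\qquad c_{j,t}=\lambda e_j\sqrt{v_j}/t.$$
>
> **(5) Output.** If there is no alarm, return $\hat T=\sum_{\text{visited}}I_{j,t}/p_{j,t}$. Also return $\hat S$, where $\hat S^2/|E|$ is the average of $w_f^2h_f^2$ over $\lceil\Gamma\rceil$ independent uniform edges of $G$.

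**Theorem 3.2.** Algorithm 1 reads at most $CQ\eta^{-2}\log^8n$ entries of $h$. They are edges of $G$, chosen independently of $h$. Moreover:

1. For every bounded Gram matrix $h$,
$$\mathbb P\Big[\text{no alarm, and }\max\{|\hat T-T|,|\hat S-S|\}>\eta\sqrt{|E|}\Big]\le\frac1n.$$
2. For every sign-invariant random bounded Gram matrix, $\mathbb P[\text{alarm}]\le1/n$.

Each entry of $h$ costs four kernel evaluations. Both results of this section are proved in Appendix B. The proof of the theorem has two steps.

- Under sign invariance, prediction errors cancel when summed over a piece. The increments $I_{j,t}$ are then small enough to be subsampled.
- On arbitrary data this cancellation can fail. The audit bounds the resulting bias in each piece by a multiple of the probability that the piece raises an alarm. A large total bias therefore makes an alarm very likely.

**Remark 3.3.** We make no claim of near-linear running time, and we have not optimized the logarithms. Step (1) is a combinatorial search that depends on the covariates alone.

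## 4. Asymptotic and Finite-Sample Tests

An alarm is evidence against the null hypothesis. Let $\hat\phi$ reject when there is an alarm or when
$$|\hat T|>z\hat S-(1+z)\eta\sqrt{|E|}.$$

**Corollary 4.1.** Under Assumption 1, every distribution of the data satisfies
$$\mathbb P[\hat\phi=1]\ge\mathbb P[\phi_G=1]-1/n.$$
If the pairs are exchangeable, then also
$$\mathbb P[\hat\phi=1]\le\mathbb P\big[|T|>zS-2(1+z)\eta\sqrt{|E|}\big]+2/n.$$
If in addition $T/S\Rightarrow N(0,1)$ and $\eta\sqrt{|E|}/S\to0$ in probability, then $\hat\phi$ with $z=z_{\alpha/2}$ has asymptotic size $\alpha$.

A normal limit is not needed if the test is calibrated by resampling. Let $\Psi(h)$ equal $\infty$ when there is an alarm and $|\hat T|$ otherwise. Form $h^{[1]},\dots,h^{[M]}$ by applying independent uniform sign vectors to $h$, and let $T^{[i]}$ be their edge sums. Using the same internal randomness in every run, put
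$$\hat p=\frac{1+\#\{i:\Psi(h^{[i]})\ge\Psi(h)\}}{M+1}.$$
This requires no further kernel evaluations.

**Corollary 4.2.** Suppose Assumption 1 holds. If the pairs are exchangeable, then $\mathbb P[\hat p\le\alpha]\le\alpha$ for every $n$ and $G$. On every data set, with probability at least $1-(2M+1)/n$,
$$\hat p\le\frac{1+\#\{i:|T^{[i]}|\ge|T|-2\eta\sqrt{|E|}\}}{M+1}.$$

Exchangeability can be dropped at the price of a larger threshold.

**Corollary 4.3.** Suppose Assumption 1 holds, and fix $\alpha,\gamma\in(0,1)$. There is $C=C(\alpha,\gamma)$ such that, for $n\ge C$, some test using at most $CQ\log^8n$ evaluations has the following properties. Its level is at most $\alpha$ under $\boldsymbol H_0$, whatever the dependence within pairs. It rejects every data set with $|T|\ge C\sqrt{|E|}$ with probability at least $1-\gamma$.

The proofs are in Appendix C.

## 5. A Matching Lower Bound

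We now allow a test to evaluate the kernel at any two of the $2n$ responses, whether or not they are adjacent in $G$. Each query may depend on earlier answers.

**Theorem 5.1.** For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $G$ be any graph, let $B\ge1$, and suppose
$$1\le L\le\frac{c_\gamma\,Q(G)}{B^4\log^5n}.$$
Let $\mathsf K(x,y)=\exp(-\|x-y\|^2/2)$ on the unit sphere of $\mathbb R^{17n^3}$. For every randomized adaptive test $\phi$ making at most $L$ evaluations, there are a null law $\mathbb P_0$ and an alternative $\mathbb P_1$, each with all $2n$ responses independent, such that
$$\mathbb P_1\big[T\ge B\sqrt{|E|}\big]\ge1-\gamma,\qquad \mathbb P_1[\phi=1]\le\mathbb P_0[\phi=1]+\gamma.$$

For $B>2z$, the graph test has power at least $1-\gamma$ against this alternative. If $\phi$ has level $\alpha$, its power is at most $\alpha+\gamma$. Thus the results of Section 4 are optimal up to logarithmic factors, for every graph.

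The main ingredient is an inequality for arbitrary perturbations of a random matrix. For a symmetric array $s$ indexed by pairs in $[N]$, put
$$\mathcal I_L(s)=\max_{\mathcal E}\sum_{uv\in\mathcal E}\min\{\deg_{\mathcal E}u,\deg_{\mathcal E}v\}\,s_{uv}^2,$$
where $\mathcal E$ ranges over graphs on $[N]$ with at most $L$ edges.

**Proposition 5.2.** Let $\mathbf W$ be the random array on $[N]$ defined in (D.1). For every fixed symmetric $s$, and every adaptive algorithm with output $\phi\in[0,1]$ that reads at most $L$ off-diagonal entries,
$$|\mathbb E\phi(\mathbf W+s)-\mathbb E\phi(\mathbf W)|\le C\log N\sqrt{\mathcal I_L(s)}+C/\sqrt N.$$

After division by a factor of order $\log N$, the array $\mathbf W$ is, with high probability, the off-diagonal part of a bounded Gram matrix. The proofs are in Appendix D and proceed as follows.

- The array has Wishart components at all dyadic ranks. A vertex queried $m$ times can absorb a perturbation of its entries by moving in a component of rank about $m\log^2N$.
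- Errors caused by these moves pass to further independent components. The resulting change of variables is triangular and preserves volume.
- We compare the perturbations $s/2$ and $-s/2$. Their first-order effects on the likelihood cancel, whichever entries the algorithm chooses. The main work is to bound the second-order effect.

## 6. Applications to Nearest Neighbor Graphs

**Proposition 6.1.** Let $1\le K\le n-1$.

1. The $K$-NN graph of any $n$ points of $\mathbb R^d$ with distinct pairwise distances satisfies $Q\asymp_d n+(nK)^{2/3}$.
2. In every dimension, a $K$-NN graph satisfies $Q\le CnK^{1/3}$.
3. A $K$-regular graph whose second largest adjacency eigenvalue is at most $K^{2/3}$ satisfies $Q\asymp nK^{1/3}$. It is the $K$-NN graph of some Euclidean configuration.

The proof is in Appendix E. Take $\eta=1/\log n$ in Section 4. In fixed dimension, the resulting versions of the ECMMD test use $O_d(n\log^{10}n)$ kernel evaluations for every $K\le\sqrt n$.

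The restriction on the dimension is necessary. The incidence graph of a projective plane of order $q$ has $K=q+1\asymp\sqrt n$ and second eigenvalue $\sqrt q$, so its cost is of order $n^{7/6}$.

**Remark 6.2.** The classical bandwidth for detecting an $s$-smooth signal in dimension $d<4s$ corresponds to $K\asymp n^{(4s-d)/(4s+d)}$. For this choice $Q=O(n)$ exactly when $d\ge4s/3$. Direct computation uses a superlinear number of evaluations throughout the range $d<4s$.

## Appendix A. Proof of Lemma 2.2

A graph with $e$ edges, $v$ vertices and average degree $a$ has $a^2\le av=2e$. This proves (1).

For (2), we may assume $|F'|>L$. Delete vertices of minimum degree until at most $L$ edges remain. Each deletion keeps at least a third of the edges, and does not decrease the fraction of vertex pairs that are edges. The final graph therefore has $e\ge L/3$ edges on $v\geq2$ vertices, with $2e/(v(v-1))\ge a^2/(2|F'|)$. Hence
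$$\Big(\frac{2e}v\Big)^2\ge e\,\frac{2e}{v(v-1)}\ge\frac{a^2L}{6|F'|}.$$

The lower bound in (3) follows by taking $F=E$ in (1.1) and using (1). For the upper bound, the inequality in (1.1) is automatic when $|F|\le L$. Otherwise (2) gives $\kappa_F(L)\ge2\sqrt{|F|L}/(\sqrt6\,n)$, which suffices once $L^{3/2}\ge2n\sqrt{|E|}$. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

Let $\Sigma$ be the $v\times v$ matrix with unit diagonal and off-diagonal entries $h_{ab}/2$. Then $\Sigma\succeq I/2$. The laws $\nu=N(0,\Sigma)$ and $\nu_0=N(0,I)$ satisfy
$$\mathrm{KL}(\nu\|\nu_0)=-\tfrac12\log\det\Sigma\le\tfrac v2\log2.$$

Obtain $\nu_i$ from $\nu_{i-1}$ by replacing its marginal on the two endpoints of $f_i$ with that of $\nu$, keeping the conditional law of the other coordinates. This requires only $h_{f_i}$, and $\nu_i$ is again a nondegenerate centered Gaussian law. Let $h^{(i)}$ be twice its correlation matrix.

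By the chain rule, $\mathrm{KL}(\nu\|\nu_{i-1})-\mathrm{KL}(\nu\|\nu_i)$ is the divergence between the marginals of $\nu$ and $\nu_{i-1}$ on $f_i$. Two centered jointly Gaussian variables with correlation $r$ have the same sign with probability $\frac12+\frac1\pi\arcsin r$. Pinsker's inequality therefore bounds this divergence below by $(h_{f_i}-h^{(i-1)}_{f_i})^2/(2\pi^2)$. Summing gives
$$\sum_i\big(h_{f_i}-h^{(i-1)}_{f_i}\big)^2\le\pi^2v\log2\le7v.$$

Put $y_i=(h_{f_i}-h_{f_i}^{(i-1)})^2/9\in[0,1]$, and let $\bar y_i$ be its conditional mean given the past. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar y_i/2-y_i)$ is a supermartingale. So, with probability at least $1-\exp(-x)$,
$$9\sum_{i\le t}\bar y_i\le14v+18x.$$
Define $\bar h^{(t)}=t^{-1}\sum_{i=0}^{t-1}h^{(i)}$ on $P$. Convexity gives (1). Changing signs in $h$ changes the signs of the same coordinates in every $\nu_i$, which gives (2). ∎

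### B.2. Proof of Theorem 3.2

**Cost.** By (1.1), $2e_j/v_j\ge|F_j|^2/(|E|Q)$. Since $e_j=|F_j|-|F_{j+1}|$,
$$\sum_jb_j\le\sqrt2\,\Gamma Q\sum_j\frac{e_j}{|F_j|}\le C\Gamma Q\log n.$$
Each piece has $O(\log n)$ levels, so
$$\sum_j\mathbb EN_j\le C\Gamma Q\log^2n.\tag{B.1}$$
The $N_j$ are independent and at most $8Q$. By Chernoff's bound, the alarm in step (2) has probability at most $1/(4n)$. Otherwise at most $\sum_jN_j+\lceil\Gamma\rceil\le CQ\eta^{-2}\log^8n$ entries are read.

**A good event.** For the analysis, draw the prediction and audit samples at all levels, visited or not. Put
$$\rho_{j,t}=\sum_{f\in P_j}w_f\big(h_f-\bar h_f^{(t)}\big).$$
Then $\sum_j\rho_{j,1}=T$, $\rho_{j,\tau_j}=0$ and $I_{j,t}=\rho_{j,t/2}-\rho_{j,t}$.

There are $O(n^2)$ pairs $(j,t)$. With probability at least $1-1/(4n)$, the following hold for all of them:
$$\sum_{f\in P_j}\big(h_f-\bar h_f^{(t)}\big)^2\le\frac{Ce_jv_j\log n}t,\qquad|\hat\rho_{j,t}-\rho_{j,t}|\le c_{j,t}.\tag{B.2}$$
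The first bound is Proposition 3.1. Given it, $\hat\rho_{j,t}$ averages $t$ independent terms bounded by $6e_j$, with second moments at most $Ce_j^2v_j\log n/t$. Bernstein's inequality gives the second bound.

Bernstein's inequality also gives $|\hat S-S|\le C\sqrt{|E|\log n/\Gamma}\le\eta\sqrt{|E|}$, except with probability $1/(4n)$.

**Proof of (2).** We may write $h_{uv}=\sigma_u\sigma_vh^0_{uv}$, with uniform signs independent of $h^0$. Condition on $h^0$ and the prediction samples. By Proposition 3.1(2), $\rho_{j,t}$ is a homogeneous quadratic polynomial in $\sigma$, and the first bound in (B.2) does not depend on $\sigma$. When that bound holds, the variance of $\rho_{j,t}$ is at most $Ce_jv_j\log n/t$.

Such a polynomial exceeds $x$ standard deviations in absolute value with probability at most $C\exp(-cx)$ [19, Chapter 9]. Hence, outside a further event of probability $1/(4n)$, all $|\rho_{j,t}|\le a_{j,t}/3$. This gives
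$$|I_{j,t}|\le\frac{1+\sqrt2}3\,a_{j,t}\le a_{j,t}.$$
For $t<\tau_j$ we have $t\le e_j$, so $a_{j,t}\le c_{j,t}$ and $|\hat\rho_{j,t}|\le2c_{j,t}$. At $t=\tau_j$ the audit is zero. Thus step (4) raises no alarm.

**Proof of (1).** Fix $h$, and condition on samples satisfying (B.2). The remaining randomness in $\hat T$ is that of the $U_j$. Let $t_j$ be the first level of piece $j$ at which step (4) would raise an alarm, with $t_j=\infty$ if there is none. Then
$$\mathbb P[\text{no alarm}]\le\prod_{j:\,t_j<\infty}(1-p_{j,t_j}).$$
This is at most $n^{-3}\le1/(4n)$ unless every $p_{j,t_j}<1$ and
$$\sum_{j:\,t_j<\infty}\frac{b_j}{t_j}\le3\log n.\tag{B.3}$$
We may therefore assume (B.3).

When there is no alarm, $\hat T$ equals
$$\tilde T=\sum_j\sum_{t<t_j}\mathbf 1\{U_j\le p_{j,t}\}\frac{I_{j,t}}{p_{j,t}},\qquad\text{and}\qquad\mathbb E\tilde T=T-\sum_{j:\,t_j<\infty}\rho_{j,t_j/2}.$$
If $2<t_j<\infty$, the audit at level $t_j/2$ passes, so $|\rho_{j,t_j/2}|\le3c_{j,t_j/2}$. The same bound holds for $t_j=2$, because $|\rho_{j,1}|\le2e_j$. Since $e_j\le Q$,
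$$3c_{j,t_j/2}=\frac{6\lambda}\Gamma\,\frac{b_j}{t_j}\sqrt{\frac{e_j|E|}Q}\le\frac{6\lambda\sqrt{|E|}}\Gamma\,\frac{b_j}{t_j}.$$
By (B.3), $|\mathbb E\tilde T-T|\le18\lambda\sqrt{|E|}\log n/\Gamma$.

Terms of $\tilde T$ with $t\le b_j$ are deterministic. Let $\Xi_j$ be the sum of the other terms in piece $j$. For $b_j<t<t_j$,
$$\frac{|I_{j,t}|}{p_{j,t}}\le\frac{a_{j,t}\,t}{b_j}=\frac\lambda\Gamma\sqrt{\frac{t|E|}Q}.$$
Summing the geometric series gives $|\Xi_j|\le C(\lambda/\Gamma)\sqrt{N_j|E|/Q}$. Using $N_j\le8Q$ and (B.1),
$$|\Xi_j|\le\frac{C\lambda\sqrt{|E|}}\Gamma,\qquad\sum_j\mathbb E\Xi_j^2\le\frac{C\lambda^2|E|\log^2n}\Gamma.$$
The $\Xi_j$ are independent. By Bernstein's inequality, except with probability $1/(4n)$,
$$|\tilde T-T|\le C\lambda\sqrt{|E|\log^3n/\Gamma}\le\eta\sqrt{|E|}.$$
Adding the exceptional probabilities proves (1). ∎

## Appendix C. Proofs for Section 4

**Corollary 4.1.** Outside the exceptional event in Theorem 3.2(1), $\phi_G=1$ implies $\hat\phi=1$. Outside that event, a rejection without an alarm implies $|T|>zS-2(1+z)\eta\sqrt{|E|}$. Theorem 3.2(2) gives the second inequality, and Slutsky's theorem gives the limit. ∎

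**Corollary 4.2.** For exchangeable pairs, $h,h^{[1]},\dots,h^{[M]}$ are exchangeable and independent of the internal randomness. This proves validity.

For fixed $h$, each $h^{[i]}$ is sign-invariant. With the stated probability, no resampled run raises an alarm and every run without an alarm is accurate. On this event, $\Psi(h^{[i]})\ge\Psi(h)$ implies $|T^{[i]}|\ge|T|-2\eta\sqrt{|E|}$. ∎

**Corollary 4.3.** Using independent uniform signs $\sigma_u$, let $V_u'=\mathsf K(X_u,\cdot)$ if $\sigma_u=1$, and $V_u'=-\mathsf K(Y_u,\cdot)$ otherwise. Let $T'$ be the corresponding edge sum. Under $\boldsymbol H_0$ the $V_u'$ are independent and symmetric. Their Gram matrix is therefore sign-invariant, and $\mathbb E(T')^2\le4|E|$.

Given any data, $T'-T$ is the sum of a linear form in $\sigma$ and a quadratic form with second moment at most $4|E|$. The linear form is symmetric. Hence $|T'|\ge|T|-4\sqrt{|E|}$ with probability at least $\frac12-\frac14$.

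Repeat this construction $k$ times, running Algorithm 1 with $\eta=1$ each time. Reject if some run raises an alarm or has $|\hat T'|>(x+1)\sqrt{|E|}$. The size is at most $k(4/x^2+2/n)$. If $|T|>(x+6)\sqrt{|E|}$, the acceptance probability is at most $(3/4+1/n)^k$. Choose $k$, and then $x$. ∎

## Appendix D. Proofs for Section 5

### D.1. Proof of Proposition 5.2

We may assume that $N$ is large and that the algorithm is deterministic. Let $\mathcal M$ be the set of powers of two in $[1,2N)$, and put
$$R=\lceil1024\log^2N\rceil,\qquad r_m=Rm,\qquad k_0=\lceil10\log_2N\rceil.$$
For each vertex $u$, each $m\in\mathcal M$ and each $k\le k_0$, take independent vectors $x_{u,m},g^k_{u,m}\sim N(0,I_{r_m}/r_m)$. Put $y^k_{u,m}=x_{u,m}+g^k_{u,m}$. Take also independent standard normal variables $\omega_{uv}$ for ordered pairs $u\ne v$. Define
$$\mathbf W^{k_0+1}_{uv}=\omega_{uv}+\omega_{vu},\qquad\mathbf W^k_{uv}=\sum_{m\in\mathcal M}\langle y^k_{u,m},y^k_{v,m}\rangle+\tfrac12\mathbf W^{k+1}_{uv},\qquad\mathbf W=\mathbf W^1.\tag{D.1}$$
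Write $\Omega=(g^1,\dots,g^{k_0},\omega)$, and let $\varphi$ be its density. The vectors $x_{u,m}$ are never moved below.

**Moving the latent variables.** Fix a graph $\mathcal E$ on $[N]$. Let $m_v$ be the least element of $\mathcal M$ that is at least $\deg_{\mathcal E}v$.

A *load* is a family $b=(b_v)$ of vectors $b_v=(b_{vu})_{u\sim v}$, indexed by neighbors in $\mathcal E$. Put
$$[b]_{uv}=b_{uv}+b_{vu},\qquad\|b\|_*^2=\sum_vr_{m_v}\|b_v\|^2.$$
Call $b$ *admissible* if $\|b_v\|\le1/(16\sqrt{m_v})$ for all $v$. We also need the function
$$\chi(a,c)=\operatorname{sgn}(ac)\int_0^{|a|}\min\{|c|,t\}\,dt,$$
which satisfies $\chi(a,c)+\chi(c,a)=ac$ and $|\chi(a,c)|\le|ac|$.

We define recursively a map $\Phi_{k,b}$ of $\Omega$ that increases $\mathbf W^k$ by exactly $[b]$ on $\mathcal E$. For $k=k_0+1$, add $b_{vu}$ to $\omega_{vu}$. For $k\le k_0$, add
$$\xi_v=\sum_{u\sim v}b_{vu}\,x_{u,m_v}$$
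to $g^k_{v,m_v}$. On $\mathcal E$, this increases the sum over $m$ in (D.1) by $[b+\mathsf Ab+q]$, where
$$(\mathsf Ab)_{vu}=\langle\xi_v,y^k_{u,m_v}\rangle-b_{vu},\qquad q_{vu}=\mathbf 1\{m_u=m_v\}\sum_i\chi\big(\xi_u(i),\xi_v(i)\big).$$
Here $y^k$ denotes the value before the move. To cancel the excess, apply $\Phi_{k+1,b'}$ with $b'=-2(\mathsf Ab+q)$.

Each block of $\Omega$ is translated by a function of earlier blocks. Hence $\Phi_{k,b}$ is a bijection that preserves Lebesgue measure, for every load $b$. Define
$$J_k(b)=\varphi(\Phi_{k,b}\Omega)/\varphi(\Omega).$$

**Lemma D.1.** Fix a symmetric array $s$. For each graph $\mathcal E$, fix a load $b^{\mathcal E}$ with $[b^{\mathcal E}]=s$ on $\mathcal E$. If $\mathcal E$ is the graph queried on input $\mathbf W$, then
$$\mathbb E\big[\phi(\mathbf W)J_k(b^{\mathcal E})\big]=\mathbb E\phi(\mathbf W-2^{1-k}s),\qquad\mathbb EJ_k(b^{\mathcal E})=1.$$

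*Proof.* Condition on the $x_{u,m}$ and fix a graph $\mathcal E$. The arrays $\mathbf W(\Omega)$ and $\mathbf W(\Phi_{k,b^{\mathcal E}}\Omega)-2^{1-k}s$ agree on $\mathcal E$. So the algorithm queries exactly $\mathcal E$ on one of them if and only if it does so on the other, and in that case the outputs agree. Change variables on this event and sum over $\mathcal E$. Replacing the output by the constant 1 gives the second identity. ∎

From now on, $\mathcal E$ is the graph queried on $\mathbf W$. Consider two events.

**(i)** For all $m$ and $k$, any at most $2m$ of the vectors $\{x_{u,m},g^k_{u,m}:u\in[N]\}$ have a Gram matrix within $1/16$ of the identity in operator norm.

For $j\le r$, the singular values of an $r\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt r$, except with probability $2\exp(-t^2/2)$ [20]. A union bound shows that (i) fails with probability $O(1/N)$.

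**(ii)** For all $k\le k_0+1$, $m\in\mathcal M$, nonzero $\zeta\in\{0,\pm1\}^N$ and nonzero $a\in(\{0\}\cup\{\pm j^{-1/2}:j\in[N]\})^N$, the load
$$b_{vu}=\sqrt{\log N/r_m}\;a_v\zeta_u\tag{D.2}$$
satisfies $\log J_k(b)\le4(\|a\|_0+\|\zeta\|_0)\log N$. Here $\|\cdot\|_0$ counts nonzero coordinates.

Each load (D.2) is the restriction to $\mathcal E$ of a fixed array, so $\mathbb EJ_k(b)=1$ by Lemma D.1. At most $(4N^2)^i$ pairs $(a,\zeta)$ have $\|a\|_0+\|\zeta\|_0=i$. By Markov's inequality and a union bound, (ii) fails with probability $O(1/N)$.

**Lemma D.2.** On (i) and (ii), for every $k$ there is a linear functional $\ell_k$ on loads such that
$$|\log J_k(b)-\ell_k(b)|\le4\|b\|_*^2\quad\text{for all admissible }b.$$

*Proof.* We use backward induction. For $k=k_0+1$, take $\ell_k(b)=-\sum\omega_{vu}b_{vu}$. Now assume the claim for $k+1$, and let $b$ be admissible.

*Step 1: the load contracts.* By (i), $\|\xi_v\|^2\le2\|b_v\|^2$ and $\|(\mathsf Ab)_v\|\le\|b_v\|/8$. If $m_u=m_v$, then
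$$|q_{vu}|\le\|\xi_u\|\|\xi_v\|\le\frac{\|b_v\|}{8\sqrt{m_v}}.$$
Thus $\|q_v\|\le\|b_v\|/8$ and $\|b_v'\|\le\|b_v\|/2$. In particular, $b'$ is admissible.

By construction,
$$\log J_k(b)=-\sum_vr_{m_v}\langle g^k_{v,m_v},\xi_v\rangle-\frac12\sum_vr_{m_v}\|\xi_v\|^2+\log J_{k+1}(b').$$
Define the linear functional
$$\ell_k(b)=-\sum_vr_{m_v}\langle g^k_{v,m_v},\xi_v\rangle-2\ell_{k+1}(\mathsf Ab).$$
The induction hypothesis gives
$$|\log J_k(b)-\ell_k(b)|\le\|b\|_*^2+4\|b'\|_*^2+2|\ell_{k+1}(q)|\le2\|b\|_*^2+2|\ell_{k+1}(q)|.$$
It remains to show that $|\ell_{k+1}(q)|\le\|b\|_*^2$.

*Step 2: a bound for sign vectors.* Fix $m$ and let $\mathcal V=\{v:m_v=m\}$. Let $\zeta\in\{0,\pm1\}^N$ be supported on $\mathcal V$. For $v\in\mathcal V$, let $n_v$ count the neighbors of $v$ in the support of $\zeta$. Let $\beta_v(\zeta)$ be the value of $\ell_{k+1}$ at the load whose row $v$ is $(\zeta_u)_{u\sim v}$ and whose other rows vanish.

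Put $\Lambda=8\sqrt{r_m\log N}$, and let $\mathcal T$ be the set of $v\in\mathcal V$ with $|\beta_v|>\Lambda\sqrt{n_v}$. In (D.2), take $a_v=\operatorname{sgn}(\beta_v)/\sqrt{n_v}$ on $\mathcal T$ and $a_v=0$ elsewhere. This load is admissible, and its squared $*$-norm is $|\mathcal T|\log N$. The induction hypothesis and (ii) give
$$\sqrt{\frac{\log N}{r_m}}\sum_{v\in\mathcal T}\frac{|\beta_v|}{\sqrt{n_v}}\le\big(8|\mathcal T|+4\|\zeta\|_0\big)\log N.$$
Consequently
$$\sum_{v\in\mathcal T}\Big(\frac{|\beta_v|}{\sqrt{n_v}}-\Lambda\Big)\le\Lambda\|\zeta\|_0.\tag{D.3}$$

*Step 3: a bound for real vectors.* Let $z\in\mathbb R^N$ be supported on $\mathcal V$, and put $q^z_{vu}=\chi(z_u,z_v)$. Let $\zeta_u^t=\operatorname{sgn}(z_u)\mathbf 1\{|z_u|>t\}$ and $k_t=\|\zeta^t\|_0$. By the definition of $\chi$,
$$|\ell_{k+1}(q^z)|\le\int_0^\infty\sum_{v\in\mathcal V}\min\{|z_v|,t\}\,|\beta_v(\zeta^t)|\,dt.$$
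Degrees in $\mathcal V$ are at most $m$, so $n_v\le m$ and $\sum_vn_v\le mk_t$. By (D.3) and the Cauchy–Schwarz inequality, the integrand is at most
$$\Lambda\sqrt m\,\big(\|z\|\sqrt{k_t}+tk_t\big).$$
We have $\int tk_t\,dt=\|z\|^2/2$. Writing $z^*$ for the decreasing rearrangement of $|z|$,
$$\int\sqrt{k_t}\,dt=\sum_iz_i^*\big(\sqrt i-\sqrt{i-1}\big)\le\|z\|\sqrt{1+\log N}.$$
By the choice of $R$,
$$|\ell_{k+1}(q^z)|\le2\Lambda\sqrt{m\log N}\,\|z\|^2\le\tfrac12r_m\|z\|^2.$$

Apply this with $z_v=\xi_v(i)$ on $\mathcal V$, and sum over coordinates $i$ and over $m$. We obtain
$$|\ell_{k+1}(q)|\le\tfrac12\sum_vr_{m_v}\|\xi_v\|^2\le\|b\|_*^2.\qquad∎$$

**Completion of the proof.** We may assume $\varepsilon:=R\,\mathcal I_L(s)\le1$. For each edge $uv\in\mathcal E$, assign $s_{uv}/2$ to the row of an endpoint of smaller degree. The resulting load $b$ has $[b]=s/2$ and $\|b\|_*^2\le\varepsilon$, and it is admissible.

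Put $J_\pm=J_1(\pm b)$. By Lemma D.2, $J_+J_-\ge\exp(-8\varepsilon)$ on (i) and (ii), since the linear terms cancel. As $\mathbb EJ_\pm=1$,
$$\mathbb E\big(\sqrt{J_+}-\sqrt{J_-}\big)^2=2-2\,\mathbb E\sqrt{J_+J_-}\le8\varepsilon+C/N.$$
Lemma D.1 and the Cauchy–Schwarz inequality give
$$|\mathbb E\phi(\mathbf W+s/2)-\mathbb E\phi(\mathbf W-s/2)|\le\mathbb E|J_+-J_-|\le2\sqrt{8\varepsilon+C/N}.$$
This holds for every algorithm. Applying it to $\phi(\,\cdot+s/2)$ proves the proposition. ∎

### D.2. Proof of Theorem 5.1

Constants may now depend on $\gamma$. Since $L\ge1$, choosing $c_\gamma$ small makes both $Q/B^4$ and $n$ as large as needed. Put $N=2n$.

**Step 1: the signal.** Let $L_0=Q-1$. By minimality of $Q$, there is $F\subseteq E$ such that
$$\delta_0^2L_0\kappa_0<1,\qquad\text{where }\delta_0=\sqrt{|E|}/|F|\text{ and }\kappa_0=\kappa_F(L_0).$$
Let $D$ be the largest average degree of any subgraph of $F$. Lemma 2.2 gives $D^2\le6\kappa_0^2|E|/L_0$, $\kappa_0\le\sqrt{2L_0}$ and $|E|\le4L_0^{3/2}$. Hence $\delta_0^2D^2\le34$.

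Put $\delta=120(1+\sqrt{8/\gamma})B\delta_0$ and $\kappa=\kappa_F(L)\le\kappa_0$. Then
$$\delta^2L\kappa\le\frac{CB^2L}Q\le1,\qquad\delta D\le CB,\qquad\delta^2D\le\frac{CB^2}{\sqrt Q}\le1.\tag{D.4}$$

Deleting vertices of minimum degree one at a time gives an orientation of $F$ with out-degrees at most $D$. Define vectors in $\mathbb R^n$ by
$$\mu_u=\tfrac12\Big(\mathbf e_u+\delta\sum_{v:\,u\to v}\mathbf e_v\Big).$$
They satisfy $\|\mu_u\|^2\le1/2$. For $u\ne v$,
$$s_{uv}:=\langle\mu_u,\mu_v\rangle=\tfrac14\big(\delta\,\mathbf 1\{uv\in F\}+\delta^2o_{uv}\big)\ge0,$$
where $o_{uv}\le D$ counts common out-neighbors. Identify $[n]$ with the $X$-responses, and extend $s$ by zero to pairs involving a $Y$-response.

**Step 2: bounding $\mathcal I_L(s)$.** Fix a query graph with at most $L$ edges, and a power of two $m$. Let $\mathcal S\subseteq[n]$ be the set of $X$-responses of query degree at least $m$. Its size $x$ is at most $2L/m$. Let $\mathcal E_m$ be the set of queried pairs inside $\mathcal S$.

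The set $\mathcal E_m\cap F$ has at most $L$ edges, so
$$m|\mathcal E_m\cap F|\le m\kappa x/2\le L\kappa.$$
We claim that also
$$m\sum_{uv\in\mathcal E_m}o_{uv}^2\le4L\kappa(D^2+L).\tag{D.5}$$
For $m\le2\kappa$ this follows from $o_{uv}\le D$.

Suppose $m>2\kappa$ and $x\ge1$. A set of at most $2x$ vertices cannot span $L$ edges of $F$, since those edges would have average degree at least $L/x>\kappa$. It therefore spans at most $\kappa x\le L$ edges of $F$.

Let $\mathcal T$ consist of the $x$ vertices with the most in-neighbors in $\mathcal S$. At most $\kappa x$ arcs go from $\mathcal S$ to $\mathcal T$. Hence each vertex outside $\mathcal T$ has at most $\kappa$ in-neighbors in $\mathcal S$. Split $o=o'+o''$ according to whether the common out-neighbor lies in $\mathcal T$ or not.

The quantity $(o_{uv}')^2$ is at most the product of the out-degrees of $u$ and $v$ into $\mathcal T$. Also, at most $Dx$ arcs start in $\mathcal S$. Therefore
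$$\sum_{u,v\in\mathcal S}(o_{uv}')^2\le(\kappa x)^2\le\kappa xL,\qquad\sum_{u,v\in\mathcal S}(o_{uv}'')^2\le D\sum_{u,v\in\mathcal S}o_{uv}''\le D^2\kappa x.$$
Since $mx\le2L$, this proves (D.5).

Summing over $m$ and using (D.4),
$$\mathcal I_L(s)\le C\log n\cdot\delta^2L\kappa\,(1+\delta^2D^2+\delta^2L)\le\frac{CB^4L\log n}Q.\tag{D.6}$$

**Step 3: the response distributions.** Construct the array (D.1) on $N^3$ indices, keeping the same $\mathcal M$, $R$ and $k_0$. With probability $1-O(1/N)$, all $\|y^k_{a,m}\|^2\le3$ and all $|\omega_{ab}|\le N$.

On this event, the Gram terms of $\mathbf W$ sum to a positive semidefinite matrix with diagonal at most $6|\mathcal M|$. The remaining term has operator norm at most $2^{1-k_0}N^4\le1$. Put $\Theta=14|\mathcal M|$. The matrix with diagonal $1/2$ and off-diagonal entries $\mathbf W_{ab}/\Theta$ is then positive semidefinite. Write it as the Gram matrix of vectors $\psi_a\in\mathbb R^{N^3}$.

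Give each of the $N$ responses an independent uniform index $a\in[N^3]$. Under $\mathbb P_0$, the response is
$$\big(\psi_a,\ 2^{-1/2}\mathbf e_a,\ 0\big).$$
Under $\mathbb P_1$, the $Y_u$ are unchanged and
$$X_u=\big(\psi_a,\ (\tfrac12-\|\mu_u\|^2)^{1/2}\mathbf e_a,\ \mu_u\big).$$
These are unit vectors in dimension $2N^3+n\le17n^3$. Under $\mathbb P_0$ they are i.i.d., so $\boldsymbol H_0$ holds and the pairs are exchangeable.

**Step 4: the graph statistic detects the alternative.** Couple the two data sets through their indices. The indices are distinct with probability at least $1-1/N$. In that case, passing to the alternative multiplies $\mathsf K(X_u,X_v)$ by $\exp(s_{uv})$ and changes no other kernel value.

On the unit sphere $\mathsf K\ge\exp(-2)$. The two edge sums therefore satisfy
$$T_1-T_0\ge\frac{\delta|F|}{16\exp(2)}\ge\big(1+\sqrt{8/\gamma}\big)B\sqrt{|E|}.$$
Since $\mathbb ET_0^2\le4|E|$, Chebyshev's inequality gives
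$$\mathbb P_1\big[T\ge B\sqrt{|E|}\big]\ge1-\gamma/2-1/N\ge1-\gamma.$$
This holds for every realization of the $\psi_a$.

**Step 5: the test $\phi$ does not.** On the unit sphere, a kernel value is a one-to-one function of an inner product. Average over the random construction. Up to total variation distance $O(1/N)$, the off-diagonal inner products have the law of $\mathbf W/\Theta$ under the null, and of $\mathbf W/\Theta+s$ under the alternative.

Apply Proposition 5.2 to $\Theta s$ and use (D.6). The averaged difference of rejection probabilities is at most
$$C\log^2n\,\sqrt{\frac{B^4L\log n}Q}+\frac C{\sqrt n}\le\gamma,$$
provided $c_\gamma$ is small enough. Hence some realization of the $\psi_a$ has $\mathbb P_1[\phi=1]-\mathbb P_0[\phi=1]\le\gamma$. ∎

## Appendix E. Proof of Proposition 6.1

A $K$-NN graph has $nK/2\le|E|\le nK$. Part (2) therefore follows from Lemma 2.2(3).

**Part (1).** Every subgraph of a $K$-NN graph has average degree at most $2K$. Taking $F=E$ in (1.1) gives $Q\ge n/4$. Lemma 2.2(3) gives $Q\ge c(nK)^{2/3}$.

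For the upper bound we may assume $d\ge2$, and constants may depend on $d$. We use two results of [21].

- Each point of $\mathbb R^d$ is interior to at most $CK$ of the $K$-NN balls.
- For any $x$ balls with this property, some sphere meets at most $CK^{1/d}x^{1-1/d}$ of them and leaves at most $\frac{d+1}{d+2}x$ on either side.

Adjacent vertices have intersecting balls. So every subgraph on $x$ vertices has a separator of this size.

Given $F\subseteq E$, split it along a separator, include the separator in both parts, and keep the part with the larger average degree. This divides the average degree by at most $1+C(K/x)^{1/d}$. While $x\ge C'K$, the number of vertices decreases by a constant factor at each step, so the product of these losses is bounded. We reach a subgraph with at most $C'K$ vertices and average degree at least $c|F|/n$.

Lemma 2.2(2) now gives
$$\kappa_F(L)\ge c\min\Big\{\frac{|F|}n,\ \sqrt{\frac{|F|L}{nK}}\Big\}.$$
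The inequality in (1.1) follows for all $F$ once $L\ge C\{n+(nK)^{2/3}\}$.

**Part (3).** By the spectral decomposition, a subgraph on $x$ vertices has average degree $a\le Kx/n+K^{2/3}$. If it has at most $L$ edges, then $x\le2L/a$. Hence
$$\kappa_E(L)\le K^{2/3}+\sqrt{2KL/n}.$$
The inequality $nK/2\le Q\,\kappa_E(Q)$ gives $Q\ge cnK^{1/3}$. Lemma 2.2(3) gives the matching upper bound.

Finally, represent each vertex by its edge-incidence vector in $\mathbb R^E$. Squared distances are $2K-2$ for adjacent vertices and $2K$ otherwise. A small perturbation breaks the ties and leaves $G$ as the $K$-NN graph. ∎
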